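# THE BEST EX-POST BOUNDS FROM COMPACT RELAXATIONS OF RANDOM 0–1 FACILITY LOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $K$-facility location problem with $n$ sites, $n$ demands, no fixed costs and independent 0–1 revenues of mean $1/K$, where $K=n^{\kappa+o(1)}$ and $0<\kappa<1$. The greedy solution is asymptotically optimal. We study how much of this can be certified by a relaxation of polynomial size whose constraints do not depend on the revenues. With high probability, no such linear relaxation certifies a relative error asymptotically below the a-priori value $1/e$. Semidefinite relaxations improve in steps. If $t$ is odd and $1/(t+2)<\kappa<1/t$, the best upper bound they give is asymptotically $n\,(1-1/2!+1/3!-\dots+1/t!)$. The certifiable error is thus 36.8% for $\kappa>1/3$, 5.18% for $1/5<\kappa<1/3$, 0.19% for $1/7<\kappa<1/5$, and so on.

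## 1. Introduction

In the $K$-facility location problem, $K$ sites are opened and each demand is served from the most profitable of them. The greedy heuristic [16] has relative error at most $1/e$, even when measured against the linear relaxation [10]. No polynomial algorithm has a smaller constant worst-case error unless P = NP [11].

The user of a heuristic, however, wants to know its error on the instance at hand. Thizy [19] derived an *ex-post* bound for this purpose from the increments recorded during the greedy run. In his experiments it improves markedly on $1/e$ for small $K$, drifts back toward $1/e$ as $K$ grows, and stays far above the actual error. Other instance-specific bounds appear in [2, 4].

An ex-post guarantee is an upper bound on the optimum. Those of [2, 19] come from the standard linear relaxation, so the natural way to improve them is to add valid inequalities, auxiliary variables or semidefinite constraints. This article determines how far such improvements can go on random 0–1 instances of density $1/K$. It covers all relaxations of polynomial size whose constraints are fixed before the revenues are seen. For $K=n^{\kappa+o(1)}$ with $0<\kappa<1$, the findings are as follows.

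- Linear relaxations never certify an error asymptotically below $1/e$, although the true error tends to zero.
- Semidefinite relaxations certify exactly what a truncated inclusion–exclusion formula certifies. The order of truncation jumps at $\kappa=1/3,1/5,1/7,\dots$. The exact value at these exponents is left open.

The closest work on location is that of Ahn, Cooper, Cornuéjols and Frieze [1]. They analyzed the standard relaxation on several random models, and gave conditions under which branch-and-bound based on it expands a nonpolynomial number of nodes. The true greedy error on random coverage instances is studied in [3].

Bounds against arbitrary relaxations originate with Yannakakis [21]. For constraint satisfaction, they are known for linear programs in the worst case [9, 14] and on random instances [8]. For semidefinite programs they were obtained in [17], with recent exponential bounds in [13, 22]. Thresholds governed by $t$-wise independence occur for the sum-of-squares hierarchy on random constraint satisfaction problems [15]. To our knowledge, neither finding above was known for facility location or maximum coverage.

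Section 2 states the result and Section 3 derives the inclusion–exclusion bound. Section 4 describes the dual of an arbitrary relaxation. Sections 5 and 6 treat linear and semidefinite relaxations, by different methods. Section 7 lists open questions, and three calculations are deferred to appendices.

## 2. Problem formulation and result

With revenues $c_{ij}$ and no fixed costs, the problem is

$$z^*(c)=\max\ \langle c,x\rangle=\sum_{i=1}^n\sum_{j=1}^n c_{ij}x_{ij}\tag{1}$$

subject to

$$\sum_j x_{ij}=1\ \ \text{for all } i,\qquad 0\le x_{ij}\le y_j\le 1,\qquad \sum_j y_j=K,\qquad x,y\ \text{integer}.\tag{2}$$

Allowing fewer than $K$ facilities would not change the optimum. Let $\mathcal X$ be the set of feasible matrices $x$, and let $z_G$ be the greedy value.

**The data.** Throughout, $n\to\infty$, $K\to\infty$ and $\ln K/\ln n\to\kappa\in[0,1)$. The $c_{ij}$ are independent, equal to 1 with probability $1/K$ and to 0 otherwise. We call this the *null law*. Site $j$ *covers* demand $i$ if $c_{ij}=1$. The abbreviation w.h.p. means with probability tending to 1.

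**Relaxations.** A *semidefinite relaxation of size $R$* is a set $Q\supseteq\mathcal X$ that is an affine image of an affine section of the cone of positive semidefinite $R\times R$ matrices. It is *linear* if the matrices are diagonal. This includes every polytope containing $\mathcal X$ that is described by $R$ inequalities, with any number of equations and auxiliary variables. The set $Q$ may depend on $n$ and $K$ in any way, but not on $c$. Put

$$z_Q(c)=\sup_{x\in Q}\langle c,x\rangle .$$

The error *certified* by $Q$ is $(z_Q-z_G)/z_Q$. We assume that $x\ge0$ and $\sum_jx_{ij}=1$ on $Q$. Imposing these conditions adds $n^2$ to the size and can only improve the bound.

For odd $t$, define

$$\beta_t=\sum_{\ell=1}^t\frac{(-1)^{\ell+1}}{\ell!}.$$

These numbers decrease strictly from $\beta_1=1$ to the limit $1-1/e$.

**Theorem 1.** *Fix $\varepsilon>0$ and an odd integer $t\ge1$.*

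*(a) W.h.p., both $z_G$ and $z^*$ equal $(1-1/e+o(1))n$.*

*(b) If $\kappa<1/t$, an explicit semidefinite relaxation of size $n^{O(t)}$ has $z_Q\le(\beta_t+\varepsilon)n$ w.h.p.*

*(c) If $\kappa>0$, there is $\delta>0$ such that every sequence of linear relaxations of size at most $n^{\delta\ln n}$ has $z_Q\ge(1-\varepsilon)n$ w.h.p.*

*(d) If $\kappa>1/(t+2)$, there is $\delta>0$ such that every sequence of semidefinite relaxations of size at most $\exp(n^\delta)$ has $z_Q\ge(\beta_t-\varepsilon)n$ w.h.p.*

TABLE 1. Smallest limiting error certified by relaxations of polynomial size, in percent.

| Range of $\kappa$ | Linear | Semidefinite | Best semidefinite $z_Q/n$ |
|---|---|---|---|
| $(1/3,1)$ | 36.8 | 36.8 | $1$ |
| $(1/5,1/3)$ | 36.8 | 5.18 | $2/3$ |
| $(1/7,1/5)$ | 36.8 | 0.19 | $19/30$ |
| $(1/9,1/7)$ | 36.8 | 0.0035 | $177/280$ |

**Corollary 1.** *In this model, every fixed positive error can be certified w.h.p. by some semidefinite relaxation of polynomial size if and only if $\kappa=0$.*

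In the proofs, $\varepsilon\le1/4$ and $n$ is large.

## 3. The greedy heuristic and an inclusion–exclusion bound

The heuristic opens $K$ sites one after another, each time maximizing the number of newly covered demands. Its near-optimality in this model is elementary. A fixed set of $K$ sites covers a binomial number of demands, with mean $(1-1/e+o(1))n$, and there are only $e^{o(n)}$ such sets. By Hoeffding's inequality, w.h.p. all of them cover $(1-1/e+o(1))n$ demands. This proves Theorem 1(a). The difficulty lies in certifying it.

For a set $T$ of sites, let $M_T$ count the demands covered by every site of $T$. Let $M_\ell$ be the maximum of $M_T$ over $|T|=\ell$ when $\ell$ is odd, and the minimum when $\ell$ is even.

Consider the linear functionals $\Lambda$ on polynomials in $(x,y)$ of degree at most $t+1$ that satisfy the following conditions within that degree.

- $\Lambda(1)=1$.
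- $\Lambda$ vanishes on the multiples of $y_j^2-y_j$, $\ x_{ij}y_j-x_{ij}$, $\ \sum_jx_{ij}-1$ and $\sum_jy_j-K$.
- $\Lambda(uf^2)\ge0$ for every monomial $u$ and polynomial $f$.

The matrices $(\Lambda(x_{ij}))$ form a semidefinite relaxation $Q_t$ of size $n^{O(t)}$, of the usual moment type.

**Proposition 1.** *For odd $t\le K$ and every 0–1 matrix $c$,*

$$z^*\le z_{Q_t}\le\sum_{\ell=1}^t(-1)^{\ell+1}\binom K\ell M_\ell .\tag{3}$$

*If $\kappa<1/t$, the right-hand side is $(\beta_t+o(1))n$ w.h.p.*

*Proof.* The Bonferroni polynomial is

$$b_t(N)=\sum_{\ell=1}^t(-1)^{\ell+1}\binom N\ell=1+\binom{N-1}t .$$

The product $\prod_{\ell=1}^t(N-\ell)$ is below $-t!$ for $N<0$, at most $t!$ in absolute value on $[0,t]$, and positive for $N>t$. Hence the polynomial $b_t(N)/N$ is nonnegative on $\mathbb R$, and is therefore a sum of squares.

Fix a demand $i$. Let $E=\{j:c_{ij}=1\}$, $N_i=\sum_{j\in E}y_j$ and $y_T=\prod_{j\in T}y_j$. For $j\notin E$, the preceding remark gives $\Lambda(x_{ij}b_t(N_i))\ge0$. For $j\in E$,

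$$\Lambda\big(x_{ij}(b_t(N_i)-1)\big)=\Lambda\Big(x_{ij}\binom{N_i-y_j}{t}\Big)=\sum_{T\subseteq E\setminus\{j\},\,|T|=t}\Lambda(x_{ij}y_T)\ge0 .$$

Summing over $j$ gives

$$\sum_{j\in E}\Lambda(x_{ij})\le\Lambda(b_t(N_i)).\tag{4}$$

Summing over $i$ bounds the objective by $\sum_{1\le|T|\le t}(-1)^{|T|+1}M_T\Lambda(y_T)$. Since $\Lambda(y_T)\ge0$ and $\sum_{|T|=\ell}\Lambda(y_T)=\binom K\ell$, inequality (3) follows.

If $\kappa<1/t$, each $M_T$ with $|T|\le t$ is binomial with mean $nK^{-|T|}\ge n^{\Omega(1)}$. Chernoff's bound and a union bound give $M_\ell=(1+o(1))nK^{-\ell}$ for all $\ell\le t$. □

This proves Theorem 1(b).

## 4. The dual of an arbitrary relaxation

Fix a relaxation $Q$ of size $R$. Changing one row of $c$ changes $z_Q$ by at most 1. Set

$$v=\min\{n,\ \mathbb Ez_Q+n^{2/3}\},\qquad \mathcal G=\{c:z_Q(c)\le v\}.$$

The bounded-differences inequality gives

$$\Pr(c\notin\mathcal G)\le e^{-2n^{1/3}},\qquad\text{and}\qquad z_Q\ge v-2n^{2/3}\ \text{ w.h.p.}\tag{5}$$

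It therefore suffices to bound $v$ from below. We use the standard factorization of [12, 21], rescaled in the manner of [7].

**Lemma 1.** *There are positive semidefinite matrices $A(c)$ and $B(x)$ of some order $r\le R+1$, diagonal if $Q$ is linear, such that $A(c)\preceq I$, $\operatorname{tr}B(x)\le nr$, and*

$$\operatorname{tr}(A(c)B(x))=\mathbf 1_{\mathcal G}(c)\,(v-\langle c,x\rangle)\qquad\text{for all } c \text{ and all } x\in\mathcal X.\tag{6}$$

*Proof.* Restrict the cone to its smallest face containing the feasible set, so that Slater's condition holds. Let $B(x)$ be a feasible matrix mapped to $x$. For $c\in\mathcal G$, duality provides $A(c)\succeq0$ with $\operatorname{tr}(A(c)B(x))=z_Q(c)-\langle c,x\rangle$. Append the diagonal entries $v-z_Q(c)$ to $A$ and $1$ to $B$, and put $A=0$ outside $\mathcal G$. This gives (6).

Compress all matrices to the span of the ranges of the $B(x)$. Let $\bar B$ maximize the determinant on the convex hull of the $B(x)$. After a congruence, $\bar B=I$, and first-order optimality gives $\operatorname{tr}B(x)\le r$. Moreover $\operatorname{tr}A(c)=\operatorname{tr}(A(c)\bar B)\le n$ by (6). Divide $A$ by $n$ and multiply $B$ by $n$. In the linear case, use linear programming duality; the remaining steps preserve diagonality. □

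## 5. Analysis of linear relaxations

Assume $\kappa>0$. We choose a random solution, and let a few parts of it be correlated with the data so that their demands are almost all covered. The data still follow the null law. We then extrapolate (6) to the case where all parts are so correlated.

Testing a factorization against such an extrapolation is the approach of [9] and of pseudocalibration [6, 8]. The obstacle here is that the assignment is strongly correlated with entire columns of $c$. We handle it by a stopping rule, in Lemma 4.

### 5.1. Local distributions

Let

$$k=\lfloor n^{\min(\kappa,1-\kappa)/13}\rfloor,\qquad b=\lfloor K/k\rfloor,\qquad q=\lfloor n/K\rfloor .$$

Form $kq$ disjoint *packages* of $b$ sites, indexed by $(g,s)\in[k]\times[q]$. The index $g$ is the *group* of the package. Let $\mu$ be the null law on $\{0,1\}^b$ of one row restricted to one package. The probability $\pi=1-\mu(0)$ satisfies $\pi\le1/k$ and $k\pi\to1$.

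Choose $\sigma\in[q]^k$ uniformly. Independently for each demand $i$, choose a *tag* $\varphi_i\in(\{0,1\}^b)^k$ with exactly one nonzero block. The position $g(i)$ of that block is uniform, and its content has law $\mu$ conditioned to be nonzero.

The solution $x(\sigma,\varphi)\in\mathcal X$ opens the packages $(g,\sigma_g)$ and any $K-kb$ further sites. It assigns demand $i$ to the first site of package $(g(i),\sigma_{g(i)})$ at which its tag has a 1.

For $U\subseteq[k]$ with $|U|\le\sqrt k$, let $\varphi_{i,U}$ be the restriction of the tag to the blocks in $U$, and let $\varrho_U$ be its law. Define

$$\nu_U(\,\cdot\mid\varphi_i)=\mu^U+(1-\varepsilon)\big(\delta_{\varphi_{i,U}}-\varrho_U\big),\qquad \theta_U(w)=(1-\varepsilon)\frac{\varrho_U(w)}{\mu^U(w)},\tag{7}$$

where $\delta_w$ is the point mass at $w$. The ratio $\varrho_U(w)/\mu^U(w)$ equals

- $(1-|U|/k)/(1-\pi)^{|U|}$ if $w=0$;
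- $1/\big(k\pi(1-\pi)^{|U|-1}\big)$ if $w$ has one nonzero block;
- $0$ otherwise.

The first two values are $1+o(1)$, so

$$\tfrac12\le\theta_U(w)\le1-\tfrac\varepsilon2\quad\text{if $w$ has at most one nonzero block},\qquad \theta_U(w)=0\quad\text{otherwise}.\tag{8}$$

Thus $\nu_U(\cdot\mid\varphi_i)$ is a probability measure with mass at least $1-\varepsilon$ at $\varphi_{i,U}$. Its average over the tag is $\mu^U$. Its marginal on $S\subseteq U$ is $\nu_S(\cdot\mid\varphi_i)$.

Given $(\sigma,\varphi)$, let $\mathbb E_U$ denote expectation over the following matrix $c$. Independently for each $i$, the entries of row $i$ in the packages $(g,\sigma_g)$, $g\in U$, have law $\nu_U(\cdot\mid\varphi_i)$. All other entries are independent and null. Write $Y_U$ for the content of these packages over all rows. After averaging over $\varphi$, the matrix $c$ has exactly the null law.

### 5.2. Extrapolation

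Fix any function $a(c)$ with values in $[0,1]$, and put $m(U)=\mathbb E_Ua\in[0,1]$. This random variable is measurable with respect to the field $\mathcal F_U$ generated by $\sigma_U$ and $\varphi_U=(\varphi_{i,U})_i$. Set

$$p'=\frac{\varepsilon\ln k}{32},\qquad \frac1p+\frac1{p'}=1,\qquad \tau=\lfloor p'/6\rfloor .$$

For disjoint $S$ and $T$, define

$$\Delta_Tm(S)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,m(S\cup T'),\qquad \mathcal Lm=\sum_{|T|\le\tau}\Delta_Tm(\emptyset).$$

Applied to an affine set function, $\mathcal L$ returns its extrapolated value at $[k]$. The absolute values of the coefficients of $\mathcal L$ sum to at most $2(2k)^\tau$. We shall show that $\mathcal Lm$ is almost nonnegative. The first ingredient is proved in Appendix 1.

**Lemma 2.** *Let $(\xi_i,\eta_i)$ be independent pairs of finitely valued random variables. Suppose that the law of each pair is at most $M$ times the product of its marginals, and that $\Pr(\eta_i\ne0)\le\bar\pi<1$. If $p,p'$ are conjugate exponents with $2\le p'\le\ln(1/\bar\pi)/(8M)$, then*

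$$\mathbb E[f(\xi)h(\eta)]\le\|f\|_p\|h\|_p\qquad\text{for all } f,h\ge0 .$$

**Lemma 3.** *Let $S$ and $T\ne\emptyset$ be disjoint, with $|S\cup T|\le\sqrt k$. For every event $\mathcal E\in\mathcal F_S$,*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|\Delta_Tm(S)|\big]\le k^{-6|T|}\,\big(\mathbb E[\mathbf 1_{\mathcal E}\,m(S)]\big)^{1/p}.\tag{9}$$

*Proof.* Work with the joint law of $(\sigma,\varphi,Y_{S\cup T})$. Let $\alpha_U(\sigma_U,Y_U)$ be the null expectation of $a$, given that the packages $(g,\sigma_g)$, $g\in U$, contain $Y_U$. By consistency of the marginals,

$$m(S)=\mathbb E[\alpha_S\mid\sigma,\varphi],\qquad \Delta_Tm(S)=\mathbb E[f\mid\sigma,\varphi],\qquad f=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\alpha_{S\cup T'} .$$

Condition on $(\sigma_S,Y_S)$. Then $\sigma_T$ is uniform, $Y_T$ is null, and $\sigma_T$ is independent of $(\varphi,Y_T)$.

1. Let $C_1,\dots,C_q$ be the null contents of the packages in one group. Consider the operator sending a function $u(C_1,\dots,C_q)$ to the function $(s,Y)\mapsto\mathbb E[u\mid C_s=Y]-\mathbb Eu$, with $s$ uniform. Its adjoint sends $F$ to
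$$\frac1q\sum_s\big(F(s,C_s)-\mathbb EF(s,C_s)\big).$$
By symmetrization and the inequalities of Khintchine and Minkowski, this has $L^{p'}$ norm at most
$$\frac{2\sqrt{p'}}q\Big(\sum_s\|F(s,\cdot)\|_{p'}^2\Big)^{1/2}\le2\sqrt{p'/q}\,\|F\|_{p'}\le k^{-6}\|F\|_{p'} .$$
So the operator has norm at most $k^{-6}$ from $L^p$ to $L^p$. The function $f$ is obtained from $a$, with $Y_S$ frozen, by applying this operator in each group of $T$ and averaging out the other entries. Put $h(Y_T)=\mathbb E_{\sigma_T}|f|$. Fubini's theorem and $a^p\le a$ give
$$\|h\|_p\le\|f\|_p\le k^{-6|T|}\alpha_S^{1/p}.$$

2. By (7) and Bayes' rule, for $U\supseteq S$ the law of $\varphi_{i,S}$ given $Y_{i,U}$ is
$$(1-\theta_U)\varrho_S+\theta_U\,\delta_{Y_{i,S}},\qquad \theta_U=\theta_U(Y_{i,U}).$$
If $\theta_{S\cup T}>0$, then $\theta_S>0$. By (8), the law for $U=S\cup T$ is therefore at most $2/\varepsilon$ times the law for $U=S$. Also $\Pr(Y_{i,T}\neq0)\le k^{-1/2}$. Lemma 2 applies to the conditionally independent pairs $(\varphi_{i,S},Y_{i,T})$ and gives
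$$\mathbb E[\mathbf 1_{\mathcal E}|f|\mid\sigma_S,Y_S]\le k^{-6|T|}\big(\Pr(\mathcal E\mid\sigma_S,Y_S)\,\alpha_S\big)^{1/p}.$$

Take expectations, apply Jensen's inequality, and use $\mathbb E[\mathbf 1_{\mathcal E}\alpha_S]=\mathbb E[\mathbf 1_{\mathcal E}m(S)]$. □

**Lemma 4.** $\ \mathbb E\max(0,-\mathcal Lm)\le3k^{-\tau}$.

*Proof.* Put $\eta=k^{-\tau}$. Consider the disjoint pairs $(S,T)$ with $|S|<\tau$ and $1\le|T|\le\tau$. There are at most $k^{2\tau}$ of them. Call a pair *violated* if

$$|\Delta_Tm(S)|>(2k)^{-|T|}(m(S)+\eta).$$

Call a set $S$ with $|S|<\tau$ *stable* if no pair $(S,T)$ is violated.

1. Define the event
$$\mathcal E_{S,T}=\Big\{\mathbb E\big[|\Delta_Tm(S)|\ \big|\ \mathcal F_S\big]>k^{-5|T|}(m(S)+\eta)\Big\}\in\mathcal F_S,$$
and let $Z=\mathbb E[\mathbf 1_{\mathcal E_{S,T}}(m(S)+\eta)]$. By (9), $k^{-5|T|}Z\le k^{-6|T|}Z^{1/p}$. Hence $Z\le k^{-p'}\le k^{-6\tau}$, and $\Pr(\mathcal E_{S,T})\le k^{-5\tau}$. Outside $\mathcal E_{S,T}$, Markov's inequality shows that $(S,T)$ is violated with probability at most $(2k^{-4})^{|T|}$, conditionally on $\mathcal F_S$.

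2. Suppose that no set is stable. Start from $S=\emptyset$ and repeatedly add a violating set $T$ until $|S|\ge\tau$. This produces disjoint nonempty sets $T_1,T_2,\dots$ of some total size $s\ge\tau$, each forming a violated pair with the union of its predecessors.

   There are at most $(2k)^s$ such sequences of total size $s$. Violation of $(S,T)$ is $\mathcal F_{S\cup T}$-measurable. By successive conditioning, the probability that all pairs of a given sequence are violated while none of their events $\mathcal E_{S,T}$ occurs is at most $(2k^{-4})^s$. So no set is stable with probability at most
$$k^{-3\tau}+\sum_{s\ge\tau}(4k^{-3})^s\le3(4k^{-3})^\tau .$$
Since $|\mathcal Lm|\le2(2k)^\tau$, this case contributes at most $k^{-\tau}$ to the expectation.

3. If $S$ is stable, then
$$\sum_{|U\setminus S|\le\tau}\Delta_Um(\emptyset)=\sum_{T\cap S=\emptyset,\ |T|\le\tau}\Delta_Tm(S)\ \ge\ m(S)-(m(S)+\eta)\sum_{j\ge1}2^{-j}=-\eta .$$
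The left-hand side differs from $\mathcal Lm$ by at most $\sum_{\tau<|U|<2\tau}|\Delta_Um(\emptyset)|$. By (9), applied with $S=\emptyset$ and the sure event, this sum has expectation at most $\sum_{j>\tau}k^{-5j}\le k^{-\tau}$. □

**Proposition 2.** *If $\kappa>0$, there is $\delta>0$ such that every linear relaxation of size at most $n^{\delta\ln n}$ has $v\ge(1-\varepsilon)n-o(1)$.*

*Proof.* Let $x=x(\sigma,\varphi)$ and $m_l(U)=\mathbb E_UA_{ll}$. By (6),

$$v-\mathbb E_U\langle c,x\rangle=\sum_{l=1}^rB_{ll}(x)\,m_l(U)+\mathbb E_U\big[\mathbf 1_{c\notin\mathcal G}\,(v-\langle c,x\rangle)\big].$$

The last term has mean absolute value at most $ne^{-2n^{1/3}}$, because $c$ is null after averaging over the tags.

The expected revenue of demand $i$ is $1/K$ if $g(i)\notin U$. If $g(i)\in U$, it is at least $1-\varepsilon$, and by consistency it does not otherwise depend on $U$. The left-hand side is thus affine in $U$, and its image under $\mathcal L$ is at most $v-(1-\varepsilon)n$.

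Apply $\mathcal L$ and take expectations. Lemma 4 and $0\le B_{ll}\le nr$ give

$$v-(1-\varepsilon)n\ge-3nr^2k^{-\tau}-2(2k)^\tau ne^{-2n^{1/3}} .$$

Since $k^\tau=n^{\Theta(\ln n)}$, the right-hand side tends to zero when $\delta$ is small. □

Together with (5), and since $\varepsilon$ is arbitrary, this proves Theorem 1(c).

## 6. Analysis of semidefinite relaxations

Assume $\kappa>1/(t+2)$ with $t$ odd. We construct a law on the data whose expected optimum is at least about $\beta_tn$, but which functions of low degree cannot separate from the null law. This use of quiet planting follows [5]. We then show that a small relaxation yields a low-degree majorant of the objective.

A function of $c$ has *degree* at most $d$ if it is a sum of functions of at most $d$ rows each. Let $f=\sum_{U\subseteq[n]}f_U$ be the orthogonal (Hoeffding) decomposition of $f$ over the rows, and let $T_zf=\sum_Uz^{|U|}f_U$. For $0\le z\le1$, the operator $T_z$ averages $f$ after resampling each row with probability $1-z$. Norms of functions of $c$ refer to the null law.

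### 6.1. A planted law

**Lemma 5.** *There are $\delta_1>0$ and a law on 0–1 matrices, with expectation $\mathbb E^*$, such that*

$$\mathbb E^*z^*\ge(\beta_t-2\varepsilon)n,\qquad\text{and}\qquad \mathbb E^*f\le2\|f\|_2\ \text{ whenever }\deg f\le n^{\delta_1}.$$

*Proof.* Put $s=t+1$, and let $\Pi$ be the Poisson law of mean 1.

1. We first find a finitely supported signed measure $\zeta$ on $\{0,1,2,\dots\}$, independent of $n$, such that
$$\sum_N\zeta(N)N^\ell=0\quad(0\le\ell\le s),\qquad \Pi+\zeta>0,\qquad(\Pi+\zeta)(0)\le1-\beta_t+\varepsilon.\tag{10}$$
Let $\varpi$ be the law of the number of fixed points of a random permutation of $t$ objects. Its factorial moments equal 1 up to order $t$, the next one vanishes, and $\varpi(0)=1-\beta_t$.

   Put $\varpi_L=(1-L^{-s})\varpi+L^{-s}\delta_L$, and let $\Pi_L$ be the restriction of $\Pi$ to $[0,L]$. The factorial moments of both measures tend to 1 up to order $s$ as $L\to\infty$. Take
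$$\zeta=(1-\varepsilon)(\varpi_L-\Pi_L)+\xi_L,$$
where $\xi_L$ is the signed measure on $\{0,\dots,s\}$ that cancels the moments up to order $s$. The Vandermonde matrix is invertible, so $\xi_L$ exists and tends to 0. Since $\Pi+\zeta\ge\varepsilon\Pi+\xi_L$, conditions (10) hold for large $L$.

2. Choose $\lambda$ with $\max\{\kappa,2/(s+1)\}<\lambda<\min\{1,2\kappa\}$, and put $n'=\lfloor n^\lambda\rfloor$. Then $n'/K\to\infty$ and $K^2/n'\to\infty$.

   For a row $e$, let $D$ be its number of ones among the first $n'$ sites. For a $K$-subset $X$ of these sites, let $N_X$ be its number of ones in $X$. Given $D$, the variable $N_X$ has a hypergeometric law $H_D$. This is so whether $e$ is null and $X$ fixed, or $e$ is fixed and $X$ uniform.

   Call $D$ *good* if $H_D\ge\max(-\zeta,\Pi/2)$ on the support of $\zeta$. Since $DK/n'\to1$ in probability, $H_D$ tends pointwise to $\Pi$ in probability. So $D$ is good w.h.p. Define
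$$h_X(e)=\zeta(N_X)/H_D(N_X)\ \text{ if $D$ is good},\qquad h_X(e)=0\ \text{ otherwise}.$$
This function is bounded independently of $n$, is at least $-1$, and has null mean zero.

   The planted law chooses $X$ uniformly, then draws the rows independently with density $1+h_X$. A row is left uncovered by $X$ with probability tending to $(\Pi+\zeta)(0)$. This proves the first assertion.

3. Let $X,X'$ be independent and uniform, and let $Z=|X\cap X'|$. By symmetry, $\mathbb E_e[h_Xh_{X'}]$ is a function $F(Z)$. Appendix 2 shows that, for a constant $C$,
$$\big(\mathbb E|F(Z)|^\ell\big)^{1/\ell}\le C\ell^{s+1}(n')^{-(s+1)/2}\qquad(\ell\ge1).\tag{11}$$
The planted density is $\mathbb E_X\prod_i(1+h_X(c_i))$. Its projection on the functions of degree at most $d$ has squared norm
$$\sum_{\ell\le d}\binom n\ell\,\mathbb EF(Z)^\ell\le\sum_{\ell\le d}\Big(Cn\,d^{s+1}(n')^{-(s+1)/2}\Big)^\ell .$$
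This is at most 2 for $d\le n^{\delta_1}$, provided $0<\delta_1<\lambda/2-1/(s+1)$. The Cauchy–Schwarz inequality gives the second assertion. □

### 6.2. Multipliers of low degree

The idea of replacing a semidefinite factor by a low-degree sum of squares is due to Lee, Raghavendra and Steurer [17]; see [13, 22] for recent exponential lower bounds. No novelty is claimed for this principle. We prove the form that is needed, starting from a smoothing estimate of the kind given by Mendel and Naor [18]. Its proof is in Appendix 3.

**Lemma 6.** *There is an absolute constant $C$ with the following property. If $f$ is real, $|f|\le1$, $0<\omega\le1$ and $d\in\mathbb N$, then some real $W$ of degree at most $d$ satisfies*

$$\|T_{1-\omega}f-W\|_8\le\omega^{-C}\exp(-d\,\omega^C).$$

For a matrix function, $\|\cdot\|_p$ denotes the $L^p$ norm of its operator norm.

**Lemma 7.** *Let $0\preceq A(c)\preceq I$ have order $r$, and let $J\ge1$ be an integer. There is a matrix function $P$, positive semidefinite at every $c$, such that*

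$$\|T_{1-\varepsilon}A-P\|_4\le5r^24^{-J}.$$

*Its entries have degree at most $(J/\varepsilon)^{C'}$, where $C'$ is an absolute constant.*

*Proof.* Let $\theta=(1-\varepsilon)^{1/J}$, so that $1-\theta\ge\varepsilon/J$. Define

$$A_0=A,\qquad G_j=T_\theta A_{j-1},\qquad A_j=4(G_j-G_j^2).$$

By induction, all these matrices lie between $0$ and $I$. Iterating the identity $T_\theta A_{j-1}=G_j^2+A_j/4$ gives

$$T_{1-\varepsilon}A=\sum_{j=1}^J4^{1-j}\,T_\theta^{J-j}(G_j^2)+4^{-J}A_J .$$

By Lemma 6, there is a symmetric $W_j$ of degree $(J/\varepsilon)^{O(1)}$ whose entries are within $4^{-J}$ of those of $G_j$ in $L^8$. Then $\|G_j-W_j\|_8\le r4^{-J}$. Since $G_j$ has operator norm at most 1,

$$\|G_j^2-W_j^2\|_4\le2r4^{-J}+r^24^{-2J}\le3r^24^{-J}.$$

Take $P=\sum_j4^{1-j}T_\theta^{J-j}(W_j^2)$. The averaging operator $T_\theta$ preserves positive semidefiniteness, and increases neither degrees nor norms. □

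**Proposition 3.** *If $\kappa>1/(t+2)$, there is $\delta>0$ such that every semidefinite relaxation of size at most $\exp(n^\delta)$ has $v\ge(\beta_t-3\varepsilon)n-o(1)$.*

*Proof.* Take $J=\lceil n^{2\delta}\rceil$, with $\delta<1/6$ so small that $2(J/\varepsilon)^{C'}\le n^{\delta_1}$. Apply Lemma 7 to the matrix $A$ of Lemma 1. For $x\in\mathcal X$, put

$$e_x(c)=\operatorname{tr}(P(c)B(x))-\big(v-(1-\varepsilon)\langle c,x\rangle-\varepsilon n/K\big).$$

The subtracted expression is $T_{1-\varepsilon}(v-\langle\cdot,x\rangle)$. Hence (5) and (6) give

$$\|e_x\|_4\le\eta:=5nr^34^{-J}+ne^{-n^{1/3}/2}.$$

Since $e_x^2$ has degree at most $n^{\delta_1}$, Lemma 5 gives $\mathbb E^*|e_x|\le(2\|e_x^2\|_2)^{1/2}\le2\eta$.

The functions $e_x$ span a space of dimension at most $r^2+n^2+1$. Choose among them a basis $e_{x_1},e_{x_2},\dots$ of maximum volume. By Cramer's rule, every $e_x$ is a combination of this basis with coefficients in $[-1,1]$. As $\operatorname{tr}(P(c)B(x))\ge0$, for every $c$ and $x$ we have

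$$(1-\varepsilon)\langle c,x\rangle-v\le e_x(c)\le\sum_l|e_{x_l}(c)| .$$

Maximize over $x$ and take the planted expectation:

$$(1-\varepsilon)(\beta_t-2\varepsilon)n-v\le2(r^2+n^2+1)\,\eta=o(1).\qquad\square$$

Together with (5), this proves Theorem 1(d) and completes the proof of the theorem.

## 7. Conclusion and future directions

In this model, the accuracy that compact relaxations can certify depends on the growth rate of $K$ and on the type of cone. The true greedy error is negligible throughout. Three questions remain.

- The restriction to constraints fixed in advance matters. The $n$ inequalities (4) are linear in the lifted variables, but they are selected from the data. Theorem 1(c) says that no fixed linear system of polynomial size can replace them, whereas the fixed semidefinite system $Q_t$ does. Whether some other polynomial algorithm certifies a bound below $\beta_tn$ for $\kappa>1/(t+2)$ is not decided here.
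- The semidefinite value at $\kappa=1/3,1/5,\dots$ is only bracketed by the two adjacent steps. It is also open whether the size $n^{\delta\ln n}$ in Theorem 1(c) can be raised to $\exp(n^\delta)$.
- The same questions can be asked of the Euclidean and uniform-cost models of [1, 19].

## Appendix 1 – Proof of Lemma 2

It suffices to treat one pair. The general case follows by induction: apply the inequality to the last pair with the others fixed, then apply the induction hypothesis to the resulting partial $L^p$ norms.

Normalize $\mathbb Eh=1$, and write $h=1+u$, $s=\mathbb E|u|$ and $w=\mathbb E[u\mid\xi]$. We may assume $s>0$. By Hölder's inequality, it is enough to prove $\|1+w\|_{p'}\le\|h\|_p$.

We have $\mathbb Ew=0$, $w\ge-1$ and $|w|\le Ms$. The inequality $1+w\le e^w$ and Hoeffding's lemma give

$$\ln\|1+w\|_{p'}\le\min\{Ms,\ p'M^2s^2/2\}.$$

Jensen's inequality gives $\ln\|h\|_p\ge\mathbb E[h\ln h]/p'$. It remains to show that

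$$\mathbb E[h\ln h]\ge\min\{p'Ms,\ (p'Ms)^2/2\}.\tag{12}$$

Let $\psi(u)=(1+u)\ln(1+u)-u$, so that $\mathbb E[h\ln h]=\mathbb E\psi(u)$. This convex function satisfies $\psi(u)\ge\psi(|u|)\ge\frac{|u|}2\ln(1+|u|)$. Since $\mathbb Eu=0$ and $u$ is constant on $\{\eta=0\}$, we have $\mathbb E[|u|\mathbf 1_{\eta\ne0}]\ge s/2$. Jensen's inequality on the event $\{\eta\ne0\}$ yields

$$\mathbb E[h\ln h]\ge\frac s4\ln\Big(1+\frac s{2\bar\pi}\Big).$$

If $s\ge2\sqrt{\bar\pi}$, the right-hand side is at least $\frac s8\ln(1/\bar\pi)\ge p'Ms$. Otherwise, $\ln(1+x)\ge x/(1+x)$ shows that it is at least

$$\frac{s^2}{16\sqrt{\bar\pi}}\ge\frac{s^2\ln^2(1/\bar\pi)}{128}\ge\frac{(p'Ms)^2}2 .$$

This proves (12). □

## Appendix 2 – Proof of inequality (11)

Constants in this appendix depend only on $s$ and $\zeta$.

*Orthogonality.* Fix a row $e$ and a set $T\subseteq[n']$ of at most $s$ sites, $u$ of which carry a one. With $(\cdot)_u$ denoting a falling factorial,

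$$\Pr(T\subseteq X'\mid N_{X'}=N)=\frac{(N)_u\,(K-N)_{|T|-u}}{(D)_u\,(n'-D)_{|T|-u}} .$$

This is a polynomial in $N$ of degree at most $s$. By (10), $\mathbb E_{X'}[h_{X'}(e)\mathbf 1_{T\subseteq X'}]=0$. For fixed $X$, any polynomial in $Z$ of degree at most $s$ is a linear combination of these indicators. Hence $F(Z)$ is orthogonal to all such polynomials.

*Differences.* Let $|X\cap X'|=j\le K-s-1$. Pair $s+1$ sites of $X'\setminus X$ with $s+1$ sites of $X\setminus X'$. Replacing a site of $X'$ by its partner increases the overlap by one.

The $(s+1)$-st forward difference of $F$ at $j$ is therefore the expectation of $h_X$ times the alternating sum of $h_{X'}$ over the $2^{s+1}$ sets of replacements. This sum vanishes if the row is zero on both sites of some pair. Every pair contains a one with probability at most $(2/K)^{s+1}$. So the difference is $O(K^{-s-1})$, uniformly in $j$.

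*Interpolation.* Put $\omega=K/\sqrt{n'}\to\infty$ and $V=(Z-\omega^2)/\omega$. Let $F_0$ be the polynomial of degree at most $s$ that agrees with $F$ at $j_0,\dots,j_0+s$, where $j_0=\lfloor\omega^2\rfloor$. Summing the bound on the differences $s+1$ times gives

$$|F(Z)-F_0(Z)|=O\big(K^{-s-1}|Z-j_0|^{s+1}\big)=O\big((n')^{-(s+1)/2}(1+|V|)^{s+1}\big).\tag{13}$$

The hypergeometric variable $Z$ is distributed as a sum of independent Bernoulli variables [20]. Its mean is $\omega^2$ and its variance is $(1+o(1))\omega^2$. Consequently $\mathbb Ee^{\pm V}\le e$, and $V$ converges to a standard normal variable, together with all its moments. In particular, the least eigenvalue of the Gram matrix of $1,V,\dots,V^s$ stays bounded away from zero.

Orthogonality and (13) give

$$\mathbb EF_0(Z)^2\le\mathbb E(F(Z)-F_0(Z))^2=O\big((n')^{-(s+1)}\big).$$

The coefficients of $F_0$, as a polynomial in $V$, are thus $O((n')^{-(s+1)/2})$. So $|F(Z)|$ itself obeys the last bound in (13). Finally, the exponential moment bound gives $(\mathbb E(1+|V|)^a)^{1/a}=O(a)$ for $a\ge1$. Taking $a=(s+1)\ell$ proves (11). □

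## Appendix 3 – Proof of Lemma 6

For complex $a$ and $u$, the quantity

$$|a+u|^8-|a|^8-8|a|^6\operatorname{Re}(\bar au)$$

lies between two positive absolute multiples of $|a|^6|u|^2+|u|^8$. This is clear for $a=0$, and by homogeneity we may otherwise take $a=1$. The ratio is then continuous and positive for $u\ne0$, by strict convexity. It tends to 1 at infinity. It is bounded above and below near 0, because the Hessian of $|\cdot|^8$ at 1 is positive definite.

Write a complex function of one row as $a+g$, with $a$ constant and $\mathbb Eg=0$. Put $\Phi(z)=\mathbb E|a+zg|^8-|a|^8$. The preceding estimate gives $\Phi(z)\le C_0\Phi(1)$ for $|z|=1$, with an absolute constant $C_0\ge1$. Since $\Phi$ is convex and $\Phi(0)=0$, we obtain $\Phi\le\Phi(1)$ on the disc $|z|\le1/C_0$. The same then holds on the convex hull $\mathcal R$ of this disc and the point 1. Applying this one row at a time shows that $T_z$ is a contraction of $L^8$ for every $z\in\mathcal R$.

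For $|u|<1$, let $\chi(u)=1-(1-u)^\gamma$. This point lies on a segment from $1$ to $1-2^\gamma e^{i\vartheta}$, with $|\vartheta|\le\gamma\pi/2$. It therefore belongs to $\mathcal R$ if $\gamma>0$ is a small absolute constant.

Expand $T_{\chi(u)}f=\sum_{j\ge0}u^jf^{(j)}$. Cauchy's formula gives $\|f^{(j)}\|_8\le1$. As $\chi(0)=0$ and $\chi$ has real Taylor coefficients, $f^{(j)}$ is real and has degree at most $j$.

Take $u=1-\omega^{1/\gamma}$, so that $\chi(u)=1-\omega$, and let $W=\sum_{j\le d}u^jf^{(j)}$. The error is at most $u^{d+1}/(1-u)$. This proves the lemma with $C=1/\gamma$. □
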